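# Tensor Programs with Free Inputs: Wide Random Networks with Bounded Lipschitz Nonlinearities Have a Limit Under Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

The Tensor Programs Master Theorem gives the infinite-width limit of a random network on inputs that are fixed before the weights are drawn. We show that a limit still exists when the inputs are chosen afterwards. Take any program built from iid Gaussian matrices, which may be reused and transposed, and bounded Lipschitz nonlinearities, and let its inputs range over the cube $[-1,1]^n$. The set of empirical distributions that it can produce converges almost surely. We deduce this from a positive-temperature statement: the free energy converges for every system of finite-valued spins $x$ whose energy per site is a continuous function of the empirical law of $(x,Wx,W^\top x)$. No convexity is assumed. This covers the bipartite Sherrington–Kirkpatrick model and deep Boltzmann machines with arbitrary finitely supported priors, and it proves that random sign matrices converge in the action topology of Backhausz and Szegedy. We prove that these limits exist and do not give a formula for them.

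## 1 Introduction

Neal [21] found that a shallow random network has a tractable limit as its width grows. Yang [25, 26] extended this to a whole language of architectures: in any fixed program of matrix multiplications and coordinatewise nonlinearities, the empirical distribution of the neurons converges.

These theorems fix the input first and draw the weights second. Many questions about networks reverse that order. An adversary picks an input after inspecting the weights. A learner fits parameters to a random data matrix. A Boltzmann machine settles into a state determined by all of its couplings.

Concentration of measure shows that the outcome is nearly deterministic at each large width. It does not show that different widths give the same outcome. The standard way to compare widths, due to Guerra and Toninelli [14], needs a convexity property that already fails for a Boltzmann machine with two layers [20]. So we ask:

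<p align="center"><i>Does a random network still have an infinite-width limit if its input is chosen after the weights are seen?</i></p>

**Our Contributions.** We add *free inputs* to tensor programs and answer the question affirmatively, for inputs in a cube and bounded Lipschitz nonlinearities (Theorem 5.1). We also prove that the free energy converges for all finite-spin models in the corresponding class (Theorem 5.2). To our knowledge this was open even for two-layer Boltzmann machines with general priors and biases.

The proof has two ingredients.

1. A *regularity theorem* (Theorem 5.5). Seen from a Gibbs sample, the weight matrix is a block-constant matrix plus independent projected Gaussian noise, up to a small error. This description does not mention the width, so it defines a planted model at every width.
2. A *limit theorem for planted models* (Theorem 5.7). The relative entropy per site between such a model and a Gaussian matrix converges. Hence a solution that can be hidden in a Gaussian matrix along one sequence of widths can be hidden at all large widths.

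**Relation of This Paper with [25].** We keep the language of [25], with the transposes of [26], and we use its Gaussian conditioning technique. There, conditioning follows a program that computes vectors from the weights. Here we start from a vector that no fixed program need be able to compute, and run a program from it in order to describe the weights.

## 2 Profiles of a Random Matrix

**Notation.** Let $G=(G^1,\dots,G^p)$ be independent $n\times n$ matrices with iid $\mathcal N(0,1)$ entries, and let $W=G/\sqrt n$. We suppress the superscript. A matrix expression is read for each member of the tuple, and traces and squared Frobenius norms are summed over the tuple.

We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $|x|=\|x\|_F/\sqrt n$ for an array with $n$ rows. The standard Gaussian measure is $\gamma$, and $\Gamma$ always denotes a tuple with law $\gamma$. All moments of $\|W\|$ are bounded, and almost surely $\|W\|\le3$ for large $n$.

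**Definition 2.1 (Profile).** The *profile* of $x\in[-1,1]^{n\times k}$ is the empirical law
$$\mu_W(x)=\frac1n\sum_{\alpha=1}^n\delta_{(x_\alpha,\,(Wx)_\alpha,\,(W^\top x)_\alpha)}.$$
We give probability measures the Wasserstein-1 distance, and sets of measures the associated Hausdorff distance.

When $\|W\|\le3$, all profiles have bounded second moment and so lie in one compact set.

## 3 Recap: Gaussian Conditioning, and Why a Free Input Defeats It

The proof of the Master Theorem rests on the following fact [6, 7, 25]. Suppose we multiply $G$ and $G^\top$ by finitely many vectors, each chosen from the earlier answers and independent randomness. Let $P$ project onto their span and let $P^\perp=I-P$. Given all the answers,
$$P^\perp GP^\perp\overset{d}{=}P^\perp\Gamma P^\perp.\tag{3.1}$$

Now let $x$ maximize some function of $\mu_W(x)$. Finding $x$ may require reading every entry of $G$, so (3.1) says nothing. Conditioning on $x$ also conditions on the absence of a better competitor, and this event has no evident description.

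We will show that, for a Gibbs sample $x$, a bounded number of further multiplications restores (3.1) approximately.

## 4 $\text{Netsor}^\exists$: Programs with Free Inputs

**Definition 4.1.** A $\text{Netsor}^\exists$ program is a finite straight-line program with the following parts.

- **Input.** Matrices $W^1,\dots,W^p$ as above, independent standard Gaussian vectors in $\mathbb R^n$, and *free inputs* $x^1,\dots,x^k\in[-1,1]^n$.
- **Body.** New vectors are formed by two rules.
  - `Nonlin`: apply a bounded Lipschitz function coordinatewise to earlier vectors.
  - `MatMul`: form $W^lh$ or $W^{l\top}h$, where $h$ is a free input or the result of a `Nonlin`.
- **Output.** The joint empirical law of the coordinates of all vectors in the program.

The *reachable set* $\mathcal A_n$ is the set of outputs obtained as the free inputs range over $[-1,1]^{n\times k}$.

**Examples.** Unroll a tanh RNN for a fixed number of steps and make its initial state a free input. Then $\mathcal A_n$ records everything an adversary can do to the statistics of its neurons.

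Alternatively, read the rows of $W$ as data points, a Gaussian vector $v$ as labels, and $x^1,\dots,x^k$ as the weights of $k$ hidden units. For a Lipschitz loss, the least training error
$$\min_x\frac1n\sum_\alpha\mathrm{loss}\big((Wx^1)_\alpha,\dots,(Wx^k)_\alpha,v_\alpha\big)$$
is the minimum of a continuous function over $\mathcal A_n$.

## 5 The Infinite-Width Limit of a $\text{Netsor}^\exists$ Program

**Theorem 5.1 ($\text{Netsor}^\exists$ Master Theorem).** For every program as in Definition 4.1 there is a deterministic compact set $\mathcal A$ such that $\mathcal A_n\to\mathcal A$ almost surely. In particular, $\max_{\mathcal A_n}\Phi\to\max_{\mathcal A}\Phi$ almost surely for every continuous $\Phi$.

For the positive-temperature version, fix a finite set of spins $\mathcal X\subset[-1,1]^k$, partitioned into nonempty species $\mathcal X_i$. Each site $\alpha$ has a deterministic species $y_\alpha$, and the frequency of each species converges to a positive limit. Put $\Omega_y=\prod_\alpha\mathcal X_{y_\alpha}$.

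**Theorem 5.2 (Convergence of the Free Energy).** For every continuous $\Phi$,
$$\frac1n\log\sum_{x\in\Omega_y}\exp\big(n\Phi(\mu_W(x))\big)$$
converges almost surely to a constant.

**Corollary 5.3 (Boltzmann Machines).** Let the spin $\sigma_\alpha$ take values in a finite subset of $[-1,1]$ that depends on $y_\alpha$. For any real matrix $(\beta_{ij})$ and any functions $b_i$, the free energy of
$$\sum_{\alpha,\alpha'}\beta_{y_\alpha y_{\alpha'}}W_{\alpha\alpha'}\sigma_\alpha\sigma_{\alpha'}+\sum_\alpha b_{y_\alpha}(\sigma_\alpha)$$
converges almost surely.

Indeed, encode a spin $\sigma$ of species $i$ as $(\sigma\mathbf e_i,\mathbf e_i)$. The energy per site is then the integral against $\mu_W(x)$ of a continuous function of linear growth.

**Corollary 5.4 (Other Weight Distributions).** Theorems 5.1 and 5.2 hold, with the same limits, if the entries of $G$ are iid, bounded, centered and of variance one. In particular, matrices with iid uniform $\pm n^{-1/2}$ entries are almost surely action convergent in the sense of [4].

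We now state the two ingredients.

Call $\Phi$ *smooth* if it is a polynomial in finitely many integrals $\int\varphi\,d\mu$ with $\varphi\in C_c^\infty$. Write $H(x,G)=n\Phi(\mu_W(x))$ for the energy. For small $\theta>0$, let $\Omega_y^\theta$ consist of the $x\in\Omega_y$ in which every element of $\mathcal X$ occurs at least $\theta n$ times. A *balanced Gibbs sample* is obtained by permuting $y$ uniformly at random, drawing $G\sim\gamma$, and drawing $x\in\Omega_y^\theta$ with probability proportional to $e^{H(x,G)}$.

**Theorem 5.5 (Regularity).** Fix a smooth $\Phi$, a small $\theta>0$, and $\varepsilon>0$. There is a constant $m$ such that, for all large $n$, a balanced Gibbs sample admits a decomposition
$$G=B+P^\perp\Gamma P^\perp+E,\qquad\mathbb E\|E\|_F^2\le\varepsilon n,$$
on an extension of the probability space, with the following properties.

1. There is a coloring $s$ of the sites with at most $m$ colors, each used at least $n/m$ times. The spin $x_\alpha$ is a fixed function of $s_\alpha$.
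2. $B$ is constant on the blocks defined by $s$, and $\|B\|\le2\|G\|$. The pair $(s,B)$ is a permutation-equivariant function of $(x,G)$.
3. $P$ projects onto the vectors that are constant on the classes of a fixed coarsening of $s$, and $Px=x$.
4. $\Gamma$ is independent of $(s,B)$.

**Definition 5.6 (Planted Model).** The data are:

- a probability vector $\nu$ of full support on a finite color set $\Sigma$;
- a tuple $M$ of $\Sigma\times\Sigma$ matrices;
- a matrix $\Theta\in\mathbb R^{\Sigma\times d}$ with $\Theta^\top D_\nu\Theta\prec I$, where $D_\nu=\operatorname{diag}\nu$.

Draw $s_1,\dots,s_n$ iid from $\nu$. Let $e\in\{0,1\}^{n\times\Sigma}$ be their one-hot encoding and let $h=e\Theta$. Set
$$K=\frac{hh^\top}n,\qquad G=\frac{eMe^\top}{\sqrt n}+(I-K)^{1/2}\,\Gamma\,(I-K)^{1/2}.\tag{5.1}$$
For a fixed small $\vartheta>0$, the *exceptional event* $\|K\|>1-\vartheta$ has exponentially small probability. On it we replace $K$ by $0$.

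For a discrete variable $Y$, write $\mathcal D(G\mid Y)=\mathbb E\,\mathrm{KL}(\mathrm{Law}(G\mid Y)\,\|\,\gamma)$.

**Theorem 5.7 (Planted Limit).** In any planted model, let $y_\alpha$ be a fixed function of $s_\alpha$. Then $\mathcal D(G\mid y)/n$ converges.

**A Brief Guide to the Appendix.** Appendix A collects tools. Appendix B proves Theorem 5.5. Appendix C proves Theorem 5.7 and is independent of Appendix B. Appendix D combines the two.

## 6 Related Works

**Tensor Programs.** The Master Theorems [25, 26], and quantitative versions such as [2], concern vectors computed by a fixed program. Montanari and Zhou [19] bounded the set of empirical laws of $Wx$ over all unit vectors $x$. Huang, Sellke and Sun [16] study the part of such sets that Lipschitz algorithms can reach. Backhausz and Szegedy [4] introduced convergence of profile sets and proved it for random sign matrices along subsequences, leaving the full sequence open.

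**Non-Convex Spin Glasses.** Mourrat [20] proved a one-sided bound for the bipartite model. Chen and Mourrat [12] showed that a non-convex limit, if it exists, is a critical value of an explicit functional. Chen, Issa and Mourrat [11] identified the limit for centered Ising spins. Limits of planted models are known in several classes, including generalized linear models [5] and finite-rank tensors [13]. Definition 5.6 lets the same hidden colors determine the mean, the row covariance and the column covariance.

**Sources of Technique.** Transferring solutions from a planted model goes back to [1, 17]. Conditioning on an iteration before counting solutions appears in [8], and a constructive lower bound for spherical models is given in [15]. Lemma A.6 is a version of Chatterjee's chaos argument [10] that uses only symmetry. We use it in the way Subag [23] uses many orthogonal samples. Lemma A.5 is a Wasserstein continuity estimate in the style of Polyanskiy and Wu [22]. Appendix C uses the cavity method, Montanari's pinning lemma [18], and contact points as in [20].

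## 7 Conclusion

For bounded inputs and bounded Lipschitz nonlinearities, the infinite-width limit of a tensor program survives optimization over its inputs. The associated finite-spin free energies converge without any convexity assumption. The proof gives neither a formula nor a rate. Finding them, and allowing unbounded nonlinearities, remain open.

## A Theoretical Tools

Constants $C$ never depend on $n$. We write $\mathrm{Ent}$ for Shannon entropy and $\mathcal I$ for mutual information. The Ornstein–Uhlenbeck map $O_t$ sends the law of $G$ to the law of $e^{-t}G+\sqrt{1-e^{-2t}}\,\Gamma$, with $\Gamma$ independent of $G$.

A smooth energy has two properties, both immediate from the chain rule.

- **(E1)** $|H(x,G)-H(x',G')|\le Cn\,(|x-x'|+|Wx-W'x'|+|W^\top x-W'^\top x'|)$.
- **(E2)** Each partial derivative of $H$ of order $j\ge1$ in the entries of $G$ is bounded by $C_jn^{-j/2}$.

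By (E1), a log partition function is $C\sqrt n$-Lipschitz in $\|\cdot\|_F$, so it concentrates at scale $\sqrt n$. We also use the variational principle $\log\sum_xe^{H(x)}\ge\mathrm{Ent}(\rho)+\int H\,d\rho$, with equality at the Gibbs measure.

### A.1 Probability Facts

**Fact A.1 (Side information).** We have
$$0\le\mathcal D(G\mid Y,Y')-\mathcal D(G\mid Y)=\mathcal I(G;Y'\mid Y)\le\mathrm{Ent}(Y'\mid Y).$$
The two conditional log densities, evaluated at $G$, differ by at most $\mathrm{Ent}(Y'\mid Y)+1$ in $L^1$. The last claim follows from $u\log u\ge-1/e$.

**Fact A.2 (Transport [24]).** $W_2^2(\rho,\gamma)\le2\,\mathrm{KL}(\rho\|\gamma)$.

**Fact A.3 (Smoothing [3, Theorem 4.0.4 and Chapter 11]).** For laws $\rho,\rho'$ with finite second moments,
$$\mathrm{KL}(O_t\rho\,\|\,\gamma)\le\mathrm{KL}(\rho'\|\gamma)+\frac{W_2^2(\rho,\rho')}{2t}.$$

**Fact A.4 (Föllmer drift [27]).** Let $G^{(r_1)}$ be a finite mixture of nondegenerate Gaussians. For $r<r_1$, obtain $G^{(r)}$ by running the Ornstein–Uhlenbeck process from $G^{(r_1)}$ for time $\frac12\log(r_1/r)$. Let $Z_r$ be its density against $\gamma$. Then $u_r=r^{-1/2}\nabla\log Z_r(G^{(r)})$ is a martingale in $r$, and for $r<r'$,
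$$\mathbb E\big[\log Z_{r'}(G^{(r')})-\log Z_r(G^{(r)})\,\big|\,G^{(r)}\big]=\frac12\int_r^{r'}\mathbb E\big[\|u_a\|_F^2\,\big|\,G^{(r)}\big]\,da.$$

### A.2 Continuity of Relative Entropy

Call a law $\mathcal N(B,\mathbf C)$ on tuples of $N\times N$ matrices *regular* if, for a fixed constant $C$:

- $\|B\|_F\le C\sqrt N$ and $C^{-1}\preceq\mathbf C\preceq C$;
- $\mathbf C$ fixes every matrix of the form $P^\perp AP^\perp$, for some projection $P$ of rank at most $C$.

A regular law has relative entropy $O(N)$ and satisfies $\mathbb E\|G\|^2=O(N)$.

**Lemma A.5.** The density $Z$ against $\gamma$ of a mixture of regular laws satisfies
$$\|\nabla\log Z(A)\|_F\le C(\sqrt N+\|A\|).$$
If $G$ and $G'$ are such mixtures conditionally on $(Y,Y')$, then
$$|\mathcal D(G\mid Y)-\mathcal D(G'\mid Y')|\le C\sqrt N\,\big(\mathbb E\|G-G'\|_F^2\big)^{1/2}+\mathrm{Ent}(Y\mid Y')+\mathrm{Ent}(Y'\mid Y).$$

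*Proof.* For one regular law the gradient is $B+(I-\mathbf C^{-1})(A-B)$. The operator $I-\mathbf C^{-1}$ kills $P^\perp AP^\perp$, and $\|A-P^\perp AP^\perp\|_F\le C\|A\|$. The gradient for a mixture is an average of such gradients. This proves the first claim.

For the second, Fact A.1 lets us condition on $(Y,Y')$ at the stated cost. Let $Z,Z'$ be the two conditional densities. Nonnegativity of relative entropy and the gradient bound give
$$\mathbb E\log Z(G)\ge\mathbb E\log Z'(G)\ge\mathbb E\log Z'(G')-C\,\mathbb E\big[(\sqrt N+\|G\|+\|G'\|)\,\|G-G'\|_F\big].$$
Apply Cauchy–Schwarz, then exchange $G$ and $G'$. ∎

We always couple regular laws by writing them as $B+\mathbf C^{1/2}\Gamma$ with the same $\Gamma$. This gives
$$\mathbb E\|G-G'\|_F^2\le\|B-B'\|_F^2+C\|\mathbf C-\mathbf C'\|_F^2.$$
Consequently each of the following changes $\mathcal D$ by $o(N)$ in a planted model:

- recoloring $o(N)$ sites in expectation;
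- changing $M$ or $\Theta$ by $o(1)$;
- changing the covariance by a bounded operator of bounded rank, while keeping it regular.

We call these *negligible changes*.

### A.3 Symmetry Implies Chaos

**Lemma A.6.** Partition the sites into at most $m$ classes, and let $\Pi$ project onto the vectors that are constant on classes. Let $B$ be block-constant and let $H$ be a smooth energy. Let $\rho$ be a nonzero measure on $\mathcal X^n$ that is invariant under class-preserving permutations.

Write $\langle\cdot\rangle_\Gamma$ for the average under the probability measure proportional to $e^{H(x,\,B+\Pi^\perp\Gamma\Pi^\perp)}\rho(dx)$. Put
$$V(\Gamma)=\tfrac1n\langle\Pi^\perp xx^\top\Pi^\perp\rangle_\Gamma.$$
If $\Gamma'$ is an $e^{-\tau}$-correlated copy of $\Gamma$ with $\tau>0$ fixed, then
$$\mathbb E\big\|\mathbb E[V(\Gamma')\mid\Gamma]\big\|_F^2\to0,$$
uniformly in the partition, $B$ and $\rho$.

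*Proof.* By the Hermite expansion, the quantity equals $\sum_{j\ge0}e^{-2\tau j}\|T_j\|_F^2/j!$, where $T_j=\mathbb E\nabla^jV$. At $\tau=0$ the sum is $\mathbb E\|V\|_F^2\le k^2$. So it suffices to show that $T_j\to0$ for each fixed $j$.

Fix which members of the tuple are differentiated. Then $T_j$ has $2j+2$ site indices. It is invariant under class-preserving permutations, and it is fixed by $\Pi^\perp$ acting on any one index. Its entries are $O(n^{-1-j/2})$, by (E2) and because $\Pi^\perp$ has norm at most 2 on $\ell^\infty$.

By invariance and inclusion–exclusion, $T_j$ is a linear combination of boundedly many indicator tensors, with coefficients $O(n^{-1-j/2})$. Each indicator tensor comes from a partition of the index positions into groups. It requires the indices in each group to be equal and to lie in a prescribed class.

Apply $\Pi^\perp$ to every index. A term with a singleton group is killed. Every other term has at most $j+1$ groups, so its squared norm is at most $n^{j+1}$. Hence $\|T_j\|_F^2=O(n^{-2-j}n^{j+1})=O(1/n)$. ∎

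## B Proof of the Regularity Theorem

Let $Z(G)=\sum_{x\in\Omega_y^\theta}e^{H(x,G)}$, with the dependence on $y$ suppressed. Under the *reference law*, $y$ is as before, $x$ is uniform on $\Omega_y^\theta$, and $G\sim\gamma$ is independent of both. The true law of $(x,G)$ has density
$$f=|\Omega_y^\theta|\,e^{H(x,G)}/Z(G)$$
against the reference law. Put $\kappa=\mathbb E\log f\le n\log|\mathcal X|$. By (E2), the entries of $\nabla_G\log f$ are $O(n^{-1/2})$.

**Proof Plan.** We expose part of $G$ by repeatedly multiplying it with indicator vectors of color classes. The information left in the unexposed part is at most the gain in $\log Z$ from resampling that part. Lemma A.6 will show that this gain is small.

### B.1 Color Refinement

Start with the coloring $s^0=x$. Given $s^r$, let $P_r$ project onto the vectors that are constant on its classes, and let
$$U_r=G-P_r^\perp GP_r^\perp.$$
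The *fields* of round $r$ are the vectors $Gv$ and $G^\top v$, where $v$ runs over the unit-norm class indicators of $s^r$.

Take the fields one at a time. For each, split every current class into $m_r$ nearly equal parts according to the rank order of that field. The result is $s^{r+1}$. Ties have probability zero, so the construction is equivariant. The color set of $s^r$ does not depend on $n$, and for large $n$ each class has size at least $\theta_rn$ with $\theta_r>0$.

Define
$$D_r=P_{r+1}-P_r,\qquad B_r=P_{r+1}U_rP_{r+1},\qquad\mathcal T_r=\sigma(x,U_0,\dots,U_r).$$
Both $s^{r+1}$ and $B_r$ are $\mathcal T_r$-measurable, and $\|B_r\|\le\|U_r\|\le2\|G\|$. By (3.1), under the reference law the residual $P_r^\perp GP_r^\perp$ is a projected standard Gaussian given $\mathcal T_r$. Under the true law, its conditional density against this Gaussian is proportional to $f$.

**Lemma B.1.** Given $\delta>0$, one can choose $m_0,m_1,\dots$ so that for each $r$ and all large $n$,
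$$\mathbb E\|U_r-B_r\|_F^2=\mathbb E\|P_{r+1}^\perp GP_r\|_F^2+\mathbb E\|P_{r+1}^\perp G^\top P_r\|_F^2\le\delta n.$$

*Proof.* We first show by induction that every field $u$ of round $r$ satisfies $\mathbb E\frac1n\sum_\alpha u_\alpha^4\le C_r$, where $C_r$ depends only on earlier choices. Put $P=P_{r-1}$, with $P_{-1}=0$ and $\mathcal T_{-1}=\sigma(x)$. Decompose
$$Gv=PGv+P^\perp GPv+P^\perp GP^\perp v.$$

The first term is constant on classes of linear size, so its entries are at most $C\|W\|$. The second is $P^\perp$ applied to a bounded combination of earlier fields, and $P^\perp$ has norm at most 2 on $\ell^4$.

An entry $t$ of the third term is the inner product of the residual with a $\mathcal T_{r-1}$-measurable matrix. That matrix has Frobenius norm at most 1 and entrywise $\ell^1$ norm at most $4\sqrt n$. Gaussian integration by parts and the bound on $\nabla\log f$ give $\mathbb Et^4\le3\mathbb Et^2+C\mathbb E|t|^3$. Hence $\mathbb Et^4\le C$. Transposed fields are handled in the same way.

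Clipping $u$ at height $T$ now shows that
$$|P_{r+1}^\perp u|^2\le\frac{CT^2}{m_r}+\frac C{T^2}\cdot\frac1n\sum_\alpha u_\alpha^4.$$
Choose $T$ large, then $m_r$ large, and sum over the fields. ∎

### B.2 Resampling the Residual

Let $G_r=U_r+P_r^\perp\Gamma P_r^\perp$, with $\Gamma$ independent of $\mathcal T_r$. Refinement started from $(x,G_r)$ produces the same $U_0,\dots,U_r$ as refinement started from $(x,G)$.

Let $\kappa_r$ be the relative entropy of the law of $(x,G_r)$ against the reference law. It equals the relative entropy of the true law restricted to $\mathcal T_r$. Therefore $0\le\kappa_0\le\kappa_1\le\dots\le\kappa$.

Apply the chain rule and Fact A.2 conditionally on $\mathcal T_r$. For $R\ge r$ this gives couplings that share $\mathcal T_r$ and satisfy
$$\mathbb E\|G_R-G_r\|_F^2\le2(\kappa_R-\kappa_r),\qquad\mathbb E\|G-G_r\|_F^2\le2(\kappa-\kappa_r).\tag{B.1}$$

Since $P_0x=x$, we have $H(x,G_R)=H(x,G)$. Nonnegativity of relative entropy gives $\kappa_R\ge\mathbb E\log f(x,G_R)$. Subtracting from $\kappa$,
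$$\kappa-\kappa_R\le\mathbb E\log Z(G_R)-\mathbb E\log Z(G).\tag{B.2}$$

### B.3 Choosing Two Rounds

Fix a large integer $L$. By pigeonhole there is $R\ge L$, bounded in terms of $L$ and $\delta$, such that $\kappa_R-\kappa_{R-L}\le\delta n$.

Let $x'$ be a new Gibbs sample for $G_R$, and put $W_R=G_R/\sqrt n$. The projections $D_r$ are mutually orthogonal, so
$$\sum_{r<R}\mathbb E\big(|D_rx'|^2+|D_rW_Rx'|^2+|D_rW_R^\top x'|^2\big)\le C.$$
For $1\le r<R$ we also have
$$D_rW_RP_r^\perp x'=D_rW_Rx'-D_rW_RD_{r-1}x'-D_rWP_{r-1}x'.$$
Lemma B.1 bounds the last term, and the same identity holds for transposes. Hence some $r\in(R-L,R)$ satisfies
$$\mathbb E|D_rx'|^2\le\frac CL,\qquad\mathbb E\big(|D_rW_RP_r^\perp x'|+|D_rW_R^\top P_r^\perp x'|\big)\le C(L^{-1/2}+\sqrt\delta).\tag{B.3}$$

Fix this $r$, and write $P=P_r$, $\Pi=P_{r+1}$ and $D=D_r$. Define
$$\hat G(\Gamma)=B_r+\Pi^\perp\Gamma\Pi^\perp,\qquad\hat Z(\Gamma)=\sum_{z\in\Omega_y^\theta}\exp\big(H(z,\hat G(\Gamma))-\sqrt L\,n|Dz|^2\big).$$
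Given $\mathcal T_r$, this model satisfies the hypotheses of Lemma A.6. In (B.3) and below, $C$ does not depend on $L$, $\delta$ or $r$.

### B.4 Two Comparisons

**From $G_R$ to $\hat G$.** Use the first coupling in (B.1). Then
$$G_R-\hat G=(U_r-B_r)+\Pi^\perp(G_R-G_r)\Pi^\perp+DG_RP^\perp+\Pi^\perp G_RD.$$
The same identity holds with $G_R,G_r,\hat G,U_r,B_r$ replaced by their transposes.

Apply both identities to $x'$. Lemma B.1, (B.1) and (B.3) bound the four terms. Now use the Gibbs measure of $G_R$ as a trial measure for $\hat Z$. By (E1),
$$\mathbb E\log\hat Z\ge\mathbb E\log Z(G_R)-Cn(L^{-1/2}+\sqrt\delta).\tag{B.4}$$

**From $\hat G$ to $G$.** Use the second coupling in (B.1), and write
$$G=\hat G(\Gamma)+(U_r-B_r)+\Delta,\qquad\Delta=P^\perp GP^\perp-\Pi^\perp\Gamma\Pi^\perp.$$
Here $\mathbb E\|\Delta\|^2\le Cn$. Also $\mathbb E\|\Delta\|_F^2\le C_rn$, by (B.1) and because $D$ has bounded rank.

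Let $\Gamma'$ be an $e^{-\tau}$-correlated copy of $\Gamma$, made with fresh noise. Let $z$ be a Gibbs sample for $\hat Z(\Gamma')$, and use its law as a trial measure for $Z(G)$. We have $\Delta z=\Delta Dz+\Delta\Pi^\perp z$, and likewise for $\Delta^\top$.

In (E1), the first part costs at most
$$C\sqrt n\,\|\Delta\|\,|Dz|\le\sqrt L\,n|Dz|^2+C\|\Delta\|^2/\sqrt L.$$
The penalty in $\hat Z$ absorbs the first term on the right.

For the second part, let $\bar V=\mathbb E[V(\Gamma')\mid\mathcal T_r,\Gamma]$. Given $(\mathcal T_r,\Gamma)$, the sample $z$ is independent of $\Delta$. Therefore
$$\mathbb E\big[\,|\Delta\Pi^\perp z|^2\,\big|\,\mathcal T_r,\Gamma,\Delta\big]=\operatorname{tr}(\Delta^\top\Delta\bar V)\le\|\Delta\|_F^2\,\|\bar V\|_F.$$
By Cauchy–Schwarz and Lemma A.6, $\mathbb E|\Delta\Pi^\perp z|=o(\sqrt n)$. So this part costs $o(n)$.

Replacing $\Gamma'$ by $\Gamma$ costs $Cn\sqrt\tau$, and the term $U_r-B_r$ costs $Cn\sqrt\delta$. Altogether,
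$$\mathbb E\log Z(G)\ge\mathbb E\log\hat Z-Cn(L^{-1/2}+\sqrt\delta+\sqrt\tau)-o(n).\tag{B.5}$$

**Conclusion.** The pair $(\mathcal T_r,\Gamma)$ has the same law in both couplings, so $\mathbb E\log\hat Z$ is the same in (B.4) and (B.5). Take $L$ large and $\delta,\tau$ small, with $\delta\le\varepsilon/4$. Then (B.2) gives $\kappa-\kappa_R\le\varepsilon n/8$ for large $n$.

Set $s=s^{R+1}$, $B=B_R$ and $P=P_R$, and use the second coupling of (B.1) at round $R$. The error $E=(G-G_R)+(U_R-B_R)$ satisfies $\mathbb E\|E\|_F^2\le\varepsilon n$. This proves Theorem 5.5. ∎

## C Proof of the Planted Limit Theorem

**Proof Plan.** If the normalized relative entropy oscillated, every value that it crossed infinitely often would be a critical value of one smooth function on a compact manifold. Sard's theorem rules this out.

### C.1 Separating the Size from the Scale

Choose $\vartheta\in(0,1/4)$ with $(1+2\vartheta)\|\Theta^\top D_\nu\Theta\|<1-2\vartheta$. For real $n$, use formula (5.1) with $\lceil(1+2\vartheta)n\rceil$ sites. Let $G_N$ be the upper left $N\times N$ corner. For $|N/n-1|\le\vartheta$, put
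$$F(N,n)=\mathcal D(G_N\mid y_1,\dots,y_N).$$
Given the colors, $G_N$ has a regular law. By Lemma A.5 it suffices to prove that $F(N,N)/N$ converges.

We will also reveal, or *pin*, the first $j\le\log n$ colors. Let
$$\mathcal F_N=\sigma(s_{\le j},\,y_{\le N},\,G_N),$$
and let $Z_N$ be the density of $G_N$ given $(s_{\le j},y_{\le N})$, evaluated at $G_N$. Define
$$T_N=\mathbb E[\log(Z_{N+1}/Z_N)\mid\mathcal F_N].$$
This is the relative entropy, given $\mathcal F_N$, of the next label and the new matrix entries against their product reference law.

**Adding one site.** Call the new site $0$, and restrict $e,h,K$ to the first $N$ sites. Put
$$R=G_N-eMe^\top/\sqrt n,\qquad A_n=(I-h^\top h/n)^{-1}.$$
Then $(I-K)^{-1}=I+hA_nh^\top/n$. On the exceptional event, read these formulas with $h=0$.

Take the Cholesky factorization of $I-K$ on $N+1$ sites. It shows that, given the colors and $G_N$, the new row $g$ and the new column $g'$ are independent Gaussians. Both have covariance $(1-O(1/n))(I-K)$, and their means are
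$$\frac{eM^\top e_0}{\sqrt n}-\frac{R^\top hA_nh_0}n,\qquad\frac{eMe_0}{\sqrt n}-\frac{RhA_nh_0}n.\tag{C.1}$$
Given $g$ and $g'$ as well, the new diagonal entry has variance $1-O(1/n)$ and a mean that is $O(n^{-1/2})$ in $L^4$.

The log likelihood ratio of these entries against $\gamma$ is therefore bounded in $L^2$. Jensen's inequality for the convex function $u\log_+^2u$ lets us average out the colors. The negative part of a log likelihood ratio always has an exponential tail. Hence
$$\mathbb E\log^2(Z_{N+1}/Z_N)\le C.\tag{C.2}$$

**Changing the scale.** For $\frac12\le r\le1+\vartheta^2/2$, let $G_N^{(r)}$ be conditionally Gaussian with mean $\sqrt r\,eMe^\top/\sqrt n$ and covariance
$$r\,(I-K)\otimes(I-K)+(1-r)I.$$
These laws are regular. They form a family as in Fact A.4, and $G_N^{(1)}=G_N$. Let $Z_{N,r}$ be the corresponding density, evaluated at $G_N^{(r)}$.

**Lemma C.1.** The following hold whenever the arguments are in range.

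(a) $\mathbb ET_N$ is nondecreasing in $N$, and $\mathbb E[\log(Z_{N+i}/Z_N)\mid\mathcal F_N]\ge iT_N$.

(b) For nearby arguments, $|F(N,n)-F(N',n')|\le C(|N-N'|+|n-n'|)+o(n)$.

(c) $\mathbb E\,|\log Z_{N,r}-F(N,n/r)|=o(n)$.

*Proof.* (a) The unpinned sites are exchangeable. Expected relative entropy increases when we condition on more variables or observe more variables, which gives the first claim. Relative entropy against a product measure is superadditive. Apply this to the $i$ new sites, keeping for each its label, its diagonal entry, and its entries with the first $N$ sites. This gives the second claim.

(b) Changes in $N$ are controlled by (C.2), and changes in $n$ by Lemma A.5.

(c) Reveal the color counts of the first $N$ sites and whether the exceptional event occurred, and drop the pins. By Fact A.1, this changes the log density by $O(\log n)$ in $L^1$.

Given the colors, the resulting log density has variance $O(n)$, by the Gaussian Poincaré inequality and Lemma A.5. By symmetry, its conditional mean depends only on the revealed data. That mean is therefore the value of $\mathcal D$ in the model conditioned on those data, and it is always $O(n)$.

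With probability $1-o(1)$, the counts are $N\nu+o(n)$ and the exceptional event fails. The conditioned colors can then be coupled with iid colors so that they differ at $o(n)$ sites. The covariance differs from $(I-rK)\otimes(I-rK)$ by $(r-r^2)K\otimes K$, which has bounded rank. Both changes are negligible, so the conditional mean is $F(N,n/r)+o(n)$. ∎

### C.2 A Finite-Dimensional Potential

Fix $c$ with $|c-1|<\vartheta$. It will be the limit of $N/n$. Put
$$S=c\,\Theta^\top D_\nu\Theta,\qquad A=(I-S)^{-1},\qquad W=G_N/\sqrt n.$$
Define the array $X=(e,a,b)$, with $N$ rows, by
$$a=We\Theta-c\,eMD_\nu\Theta,\qquad b=W^\top e\Theta-c\,eM^\top D_\nu\Theta.$$
There is one block $a$ and one block $b$ for each member of the tuple.

Given $G_N$, the array $X$ is a linear function of $e$ with norm at most $C(1+\|W\|)$. Up to errors of size $o(1)$ in $|\cdot|$, we have $a=Rh/\sqrt n$ and $b=R^\top h/\sqrt n$. The law of large numbers gives
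$$X^\top X/n\to Q:=c\operatorname{diag}(D_\nu,\ S-S^2,\ S-S^2)\quad\text{in }L^1.\tag{C.3}$$
The rows of $X$ have bounded fourth moments. Define the tuple of matrices $J$ by the bilinear identity
$$XJX^\top=eMe^\top-e\Theta Ab^\top-aA\Theta^\top e^\top.$$

A new site interacts with the old sites through
$$z=X^\top g/\sqrt n=(z_e,z_a,z_b),\qquad z'=X^\top g'/\sqrt n.$$
If its color is $\sigma$, put $h_\sigma=\Theta^\top e_\sigma$ and $X_0=(e_\sigma,a_0,b_0)$, where
$$a_0=\Theta^\top(z_e-cD_\nu M^\top e_\sigma),\qquad b_0=\Theta^\top(z'_e-cD_\nu Me_\sigma).$$
Define
$$w(\sigma,z,z')\propto\exp\Big(e_\sigma^\top Mz_e+z_e'^\top Me_\sigma-h_\sigma^\top A(z_b+z'_a)-\tfrac12a_0^\top Aa_0-\tfrac12b_0^\top Ab_0\Big).$$
The exponent is summed over the tuple, with each member using its own blocks. For each $\sigma$, normalize $w$ to have mean one when all members of $z,z'$ are independent $\mathcal N(0,Q)$. Direct differentiation gives
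$$\nabla_z\log w=J^\top X_0,\qquad\nabla_{z'}\log w=JX_0.\tag{C.4}$$

Let $0\preceq q\preceq Q$. Let $\omega$ and $\zeta$ have the same shape as the pair $(z,z')$, with independent members of law $\mathcal N(0,q)$ and $\mathcal N(0,Q-q)$ respectively. Let $y$ be an independent label drawn according to $\nu$. Set
$$\ell(y,\omega)=\sum_\sigma\nu(\sigma\mid y)\,\mathbb E_\zeta\,w(\sigma,\omega+\zeta),\qquad m(y,\omega)=\frac1\ell\sum_\sigma\nu(\sigma\mid y)\,\mathbb E_\zeta\,[X_0w](\sigma,\omega+\zeta),$$
$$\psi_c(q)=\mathbb E[\ell\log\ell],\qquad\Psi_c(q)=\mathbb E[\ell\,mm^\top],\qquad\mathcal P_c(q)=\psi_c(q)-\frac1{2c}\operatorname{tr}(JqJ^\top q).$$

To avoid the boundary of $\{0\preceq q\preceq Q\}$, we reparametrize. Let $\mathcal O$ be the compact manifold of pairs of square matrices $(O_1,O_2)$ with $O_1O_1^\top+O_2O_2^\top=I$. Put $U=Q^{1/2}O_1$, $V=Q^{1/2}O_2$ and $q=UU^\top$. Every $q$ with $0\preceq q\preceq Q$ arises in this way.

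**Lemma C.2.** The function $\mathcal P_c$ is $C^\infty$ on $\mathcal O$. It and its differential are jointly continuous in $(c,O)$. Every point with $q=c\Psi_c(q)$ is critical.

*Proof.* Write $\omega=U\eta$ and $\zeta=V\eta'$ with $\eta,\eta'$ standard Gaussian. At an argument $u$, we have
$$e^{-C(1+\|u\|^2)}\le w\le e^{C(1+\|u\|)},$$
and each derivative of $w$ is bounded by a polynomial times $w$. By Hölder's inequality, every derivative of $\ell\log\ell$ in $(U,V)$ is bounded by $Ce^{C\|\eta\|}$, locally uniformly in the parameters. Dominated convergence gives smoothness and continuity.

Now differentiate along $\mathcal O$ and integrate by parts in $\eta$ and $\eta'$. The terms containing $\nabla^2\ell$ cancel, because $UU^\top+VV^\top$ is constant. What remains is
$$d\psi_c=\tfrac12\big\langle\mathbb E[\nabla\ell\,\nabla\ell^\top/\ell],\,dq\big\rangle,$$
summed over the members of $\omega$. By (C.4), this equals $\frac12\langle J^\top\Psi_cJ+J\Psi_cJ^\top,dq\rangle$. Also
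$$d\operatorname{tr}(JqJ^\top q)=\langle J^\top qJ+JqJ^\top,\,dq\rangle.$$
So $d\mathcal P_c=0$ when $q=c\Psi_c(q)$. ∎

### C.3 The Cavity Computation

**Lemma C.3.** Let $n\to\infty$ and $N/n\to c$. One can choose $j\le\log n$ and pass to a subsequence so that
$$\big(T_N,\ \tfrac1n\|\nabla\log Z_N\|_F^2\big)\ \xrightarrow{d}\ \big(\psi_c(q),\ \operatorname{tr}(JqJ^\top q)\big),$$
where $q$ is a random matrix satisfying $0\preceq q\preceq Q$ and $q=c\Psi_c(q)$ almost surely.

*Proof.* Write $\langle\cdot\rangle$ for the expectation over the colors given $\mathcal F_N$. Put $\bar X=\langle X\rangle$ and $q_n=\bar X^\top\bar X/n$.

**Step 1: Pinning.** The chain rule gives
$$\sum_{j<\log n}\mathcal I(s_N;s_{j+1}\mid s_{\le j},y_{\le N},G_N)\le\log|\Sigma|.$$
Choose $j$ for which the summand is $O(1/\log n)$. By exchangeability, the same bound holds for every pair of unpinned sites. Pinsker's inequality then gives $\mathbb E\|\mathrm{Cov}(e\mid\mathcal F_N)\|_F^2=o(n^2)$. Since $X$ is linear in $e$,
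$$\|\mathrm{Cov}(X\mid\mathcal F_N)\|/n\to0\quad\text{in probability}.\tag{C.5}$$
For independent posterior samples $X^1,X^2$, it follows that
$$X^{1\top}X^2/n-q_n\to0,\qquad X^{1\top}\bar X/n-q_n\to0\tag{C.6}$$
in probability. Pass to a subsequence along which $q_n\to q$ in law. By (C.3), $0\preceq q\preceq Q$.

**Step 2: The gradient.** Given the colors, the gradient of the log density is
$$G_N-(I-K)^{-1}R(I-K)^{-1}=\frac{eMe^\top}{\sqrt n}-\frac{hA_nh^\top R+RhA_nh^\top}n-\frac{hA_n(h^\top Rh)A_nh^\top}{n^2}.$$
The last term has Frobenius norm $O(1)$ in $L^2$. So the whole expression is $XJX^\top/\sqrt n$, up to an error of Frobenius norm $o(\sqrt n)$ in $L^2$. Its posterior mean is $\nabla\log Z_N$. Expanding the squared norm with two samples and using (C.6),
$$\tfrac1n\|\nabla\log Z_N\|_F^2-\operatorname{tr}(Jq_nJ^\top q_n)\to0\quad\text{in probability}.$$

**Step 3: The new site.** The exceptional event, the factors $1-O(1/n)$, and the difference between the diagonal entry and an independent standard Gaussian each contribute $o(1)$ in expected total variation. We discard them.

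Write out the Gaussian densities with means (C.1), and use (C.3). Given $s_{\le N}$ and $G_N$, the new color has law $\nu$, and the density of $(g,g')$ against $\gamma$ is $w(\sigma,z,z')$ times a factor tending to one in probability. Both densities have total mass $1+o(1)$, so their difference tends to zero in $L^1(\gamma)$.

Put $\omega=\bar X^\top(g,g')/\sqrt n$. Under $\gamma$, the triple formed by $\omega$ and the values of $(z,z')$ for $X^1$ and $X^2$ is Gaussian. By (C.3) and (C.6), its covariance is asymptotically that of $(\omega,\omega+\zeta^1,\omega+\zeta^2)$. Here $\zeta^1,\zeta^2$ are independent, with members of covariance $\langle X^\top X\rangle/n-q_n$.

Expanding the square therefore shows that, for every continuous $u$ of at most exponential growth,
$$\int\big(\langle u(z,z')\rangle-\mathbb E_\zeta\,u(\omega+\zeta)\big)^2d\gamma\to0\quad\text{in probability}.$$
Apply this to $w$, and to $w$ times bounded truncations of $X_0$. The fourth-moment bound removes the truncation. Up to errors that vanish in probability, we obtain:

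- given $\mathcal F_N$, the pair $(y_0,\omega)$ has density $\ell$ against its reference law;
- $Z_{N+1}/Z_N=\ell(y_0,\omega)$;
- $\mathbb E[X_0\mid\mathcal F_{N+1}]=m(y_0,\omega)$.

With the uniform integrability supplied by (C.2), this gives $(q_n,T_N)\to(q,\psi_c(q))$ in law.

**Step 4: The fixed point.** Let $q_n'$ be the analogue of $q_n$ for $N+1$ sites. Let $\varphi$ be the density of the new posterior of $s_{\le N}$ against the old one. The quantity $\mathbb E\langle\varphi\log\varphi\rangle$ is the information that the new label and entries carry about $s_{\le N}$. It is bounded, by the one-site description (C.1). For every $T>1$,
$$\frac{\|\langle(X-\bar X)\varphi\rangle\|_F}{\sqrt n}\le T\Big(\frac{\|\mathrm{Cov}(X\mid\mathcal F_N)\|}n\Big)^{1/2}+C(1+\|W\|)\,\langle\varphi\mathbf 1_{\varphi>T}\rangle.$$
The last bracket has mean at most $C/\log T$. By (C.5), the left side tends to zero in probability. Adding a site changes $X$ itself by $O(1)$ in Frobenius norm. Hence $q_n'-q_n\to0$.

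Let $\chi$ be bounded and continuous. The new row of $X$ is $X_0+o(1)$, and the unpinned sites among the $N+1$ are exchangeable. Writing $\bar X_0=\mathbb E[X_0\mid\mathcal F_{N+1}]$, we get
$$\mathbb E[\chi(q_n')\,q_n']=c\,\mathbb E[\chi(q_n')\,\bar X_0\bar X_0^\top]+o(1).$$
By Step 3 and the fourth-moment bound, the limit is $\mathbb E[\chi(q)q]=c\,\mathbb E[\chi(q)\Psi_c(q)]$. Since $\chi$ is arbitrary, $q=c\Psi_c(q)$ almost surely. ∎

### C.4 Oscillation Contradicts Sard's Theorem

Suppose that $v$ lies strictly between the liminf and the limsup of $F(N,N)/N$. For large $\Lambda$, define
$$\xi(N,n)=vN+\Lambda\frac{(N-n)^2}N.$$

**A contact point.** By Lemma C.1(b),
$$F(N,N)-vN\le\sup_n\,(F-\xi)(N,n)\le F(N,N)-vN+CN/\Lambda+o(N).$$
So there are $\eta>0$ and arbitrarily large $N_1<N_2<N_3$ such that this supremum is positive at $N_2$ and at most $-\eta N_i$ at $N_1$ and $N_3$.

Choose $(N,n)$ with $N_1\le N\le N_3$ that maximizes $F-\xi$ to within 1. By Lemma C.1(b), $N$ stays a fixed relative distance from $N_1$ and $N_3$. Comparing with $n=N$ gives $|N/n-1|\le C/\Lambda+o(1)$.

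We obtain a sequence with $N/n\to c$ and $|c-1|\le C/\Lambda$, along which
$$F(N',n')-F(N,n)\le\xi(N',n')-\xi(N,n)+1\tag{C.7}$$
for all $(N',n')$ in a window of fixed relative size around $(N,n)$. Let $\xi_1,\xi_2$ be the limits of $\partial_N\xi$ and $\partial_n\xi$ along this sequence. Choose the pins and a subsequence as in Lemma C.3.

**The size increment.** Take $i=\lfloor\varepsilon n\rfloor$. The second claim of Lemma C.1(a), together with Lemma C.1(c) and (C.7), gives
$$T_N\le\xi_1+C_\Lambda\varepsilon+o_{L^1}(1).$$
The first claim of Lemma C.1(a) gives
$$\mathbb ET_N\ge\frac{F(N,n)-F(N-i,n)}i-o(1)\ge\xi_1-C_\Lambda\varepsilon-o(1).$$
Since $\varepsilon$ is arbitrary, $T_N\to\xi_1$ in $L^1$.

**The scale increment.** In Fact A.4, $\|u_r\|_F^2$ is a submartingale. Apply that fact on $[1,1+\varepsilon]$, and use Lemma C.1(c) and (C.7) with $n'=n/r$. This gives
$$\tfrac1{2n}\|\nabla\log Z_N\|_F^2\le-\xi_2+C_\Lambda\varepsilon+o_{L^1}(1).$$
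Applying it on $[1-\varepsilon,1]$ shows that the mean of the left side is at least $-\xi_2-C_\Lambda\varepsilon-o(1)$. So the left side tends to $-\xi_2$ in $L^1$.

**Conclusion.** Lemmas C.2 and C.3 now give a critical point of $\mathcal P_c$ at which
$$\mathcal P_c=\xi_1+\xi_2/c=v+\Lambda(1-1/c)^2=v+O(1/\Lambda).$$
The middle equality is Euler's identity for the homogeneous function $\xi$.

Let $\Lambda\to\infty$. By the compactness of $\mathcal O$ and Lemma C.2, $v$ is a critical value of $\mathcal P_1$. By Sard's theorem, the critical values of a $C^\infty$ function on $\mathcal O$ have measure zero, so they contain no interval. Hence the liminf equals the limsup. This proves Theorem 5.7. ∎

## D Proof of the Master Theorems

### D.1 Proof of Theorem 5.2

By the Stone–Weierstrass theorem, smooth functionals approximate $\Phi$ uniformly on the compact set that contains all profiles when $\|W\|\le3$. So we may assume that $\Phi$ is smooth. By Gaussian concentration, it suffices to prove the convergence of
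$$f_n=\tfrac1n\,\mathbb E\log\sum_{x\in\Omega_y}e^{H(x,G)}.$$

Overwriting $\delta n$ fixed sites is at most $|\mathcal X|^{\delta n}$-to-one. By (E1), it changes $H$ by at most $C\sqrt\delta\,n(1+\|W\|)$. This has two consequences. Changing $o(n)$ species labels changes $f_n$ by $o(1)$. Also, the free energy $f_n^\theta$ over $\Omega_y^\theta$ satisfies $f_n^\theta\ge f_n-C\sqrt\theta-o(1)$.

It therefore suffices to show, for small fixed $\theta$, that
$$\liminf_nf_n\ge f^*:=\limsup_nf_n^\theta.$$
Fix a small $\varepsilon>0$. Apply Theorem 5.5 along a subsequence with $f_n^\theta\to f^*$. After passing to a further subsequence, the color set, its coarsening and the map from colors to spins are fixed. Below, $C$ does not depend on $\varepsilon$.

**Step 1: Fix the block data.** Write $B=eMe^\top/\sqrt n$. With probability tending to one, $\|B\|\le6\sqrt n$, and then $M$ lies in a bounded set. Divide this event into polynomially many cells, by fixing the color counts and fixing $M$ to within $1/n$.

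By Markov's inequality, some cell $\mathcal E$ has probability at least $n^{-O(1)}$ and satisfies $\mathbb E[\|E\|_F^2\mid\mathcal E]\le4\varepsilon n$. Let $\nu_n$ be its color frequencies, and let $M_n$ be a point in it. Pass to a subsequence along which $(\nu_n,M_n)\to(\nu,M)$. The limit $\nu$ has full support. Given $\mathcal E$, the coloring is uniform with frequencies $\nu_n$, and $\Gamma$ is independent of it.

Use the density $f$ and the partition function $Z$ of Appendix B. The event $\mathcal E$ is a function of $(x,G)$. So the conditioned law of $(x,G)$ has relative entropy $\mathbb E[\log f\mid\mathcal E]+O(\log n)$ against the reference law. Split this relative entropy by the chain rule, and note that $\mathbb E[\log Z\mid\mathcal E]=nf^*+o(n)$ by concentration. We obtain
$$n\,\mathrm{Ent}_\nu(x\mid y)+\mathbb E[H\mid\mathcal E]-\mathcal D_{\mathcal E}(G\mid x)=nf^*+o(n).\tag{D.1}$$
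Here $\mathrm{Ent}_\nu(x\mid y)$ is the entropy of one spin given its species under $\nu$, and $\mathcal D_{\mathcal E}$ is computed under the conditioned law.

Before conditioning, $G$ has law $\gamma$ given $y$. Hence
$$\mathcal D_{\mathcal E}(G\mid y)=O(\log n).\tag{D.2}$$

The quantity $H(x,B)/n$ is a continuous function of the color frequencies and the block matrix. Let $\Phi_*$ be its value at $(\nu,M)$. Since $P^\perp x=0$, (E1) gives
$$\mathbb E[H\mid\mathcal E]\le n(\Phi_*+C\sqrt\varepsilon)+o(n).\tag{D.3}$$

**Step 2: Pass to a planted model.** Put $t=\sqrt\varepsilon$ and $r=e^{-2t}$. Apply $O_t$ to the law of
$$eM_ne^\top/\sqrt n+P^\perp\Gamma P^\perp.$$
Use Fact A.3 conditionally on $x$, and then conditionally on $y$. The two resulting values of $\mathcal D$ exceed $\mathcal D_{\mathcal E}(G\mid x)$ and $\mathcal D_{\mathcal E}(G\mid y)$, respectively, by at most $C\sqrt\varepsilon\,n$.

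Given the colors, the new covariance is
$$r\,P^\perp\otimes P^\perp+(1-r)I=(I-rP)\otimes(I-rP)+(r-r^2)\,P\otimes P.$$
Let $\Theta$ have one column for each coarse class $\mathcal C\subset\Sigma$, equal to $\sqrt{r/\nu(\mathcal C)}\,\mathbf 1_{\mathcal C}$. Then $\Theta^\top D_\nu\Theta=rI\prec I$. Up to negligible changes, the smoothed law is the planted model $\tilde G$ with data $(\nu,e^{-t}M,\Theta)$.

By Theorem 5.7, both $\mathcal D(\tilde G\mid x)/n$ and $\mathcal D(\tilde G\mid y)/n$ converge along *all* integers $n$. Call the limits $d_x$ and $d_y$. Evaluating them along our subsequence and using (D.1)–(D.3),
$$d_y\le C\sqrt\varepsilon,\qquad\mathrm{Ent}_\nu(x\mid y)+\Phi_*-d_x\ge f^*-C\sqrt\varepsilon.\tag{D.4}$$

**Step 3: Use the planted model at every width.** Now let $n\to\infty$ through all integers. With probability tending to one, $\|eMe^\top\|\le7n$. Also $|(I-K)^{1/2}x|^2=(1-r)|x|^2+o(1)$. So (E1) gives
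$$\mathbb EH(x,\tilde G)\ge n(\Phi_*-C\sqrt t)-o(n).$$
Since $y$ is a function of $x$, Fact A.1 gives
$$\mathrm{Ent}(x\mid y,\tilde G)\ge n\,\mathrm{Ent}_\nu(x\mid y)-\mathcal D(\tilde G\mid x).$$
Use the posterior of $x$ given $(y,\tilde G)$ as a trial measure. By (D.4),
$$\tfrac1n\,\mathbb E\log\sum_{z\in\Omega_y}e^{H(z,\tilde G)}\ge f^*-C\varepsilon^{1/4}-o(1).$$

By Fact A.2, given $y$ we can couple $\tilde G$ with $G\sim\gamma$ so that $\mathbb E\|\tilde G-G\|_F^2\le2d_yn+o(n)$. Replacing $\tilde G$ by $G$ therefore costs at most $C\varepsilon^{1/4}+o(1)$. Replacing the iid species counts by the prescribed ones costs $o(1)$.

Thus $\liminf f_n\ge f^*-C\varepsilon^{1/4}$. Let $\varepsilon\to0$. ∎

### D.2 Proof of Theorem 5.1

Realize each Gaussian input vector as $W^l\mathbf 1$ for an additional matrix $W^l$. Rescale so that every `Nonlin` takes values in $[-1,1]$.

Let $u$ collect the vector $\mathbf 1$, the free inputs, and one further free vector in $[-1,1]^n$ for each `Nonlin` line. Use these further vectors in place of the results of those lines. Every vector of the program then becomes a column of $(u,Wu,W^\top u)$.

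Let $\mathrm{Def}(u)$ be the sum, over `Nonlin` lines, of the mean absolute difference between the substituted vector and the value that the line prescribes. This is a Lipschitz function of $\mu_W(u)$.

Suppose $\|W\|\le3$. A bounded vector with small mean absolute value is small in $|\cdot|$. Induction on the lines therefore shows that, as $\mathrm{Def}(u)\to0$, the substituted vectors approach those of the true run on the same free inputs, uniformly in $n$. So for every Lipschitz $\Phi$,
$$\max_u\big[\Phi-\lambda\,\mathrm{Def}\big]\to\max_{\mathcal A_n}\Phi\qquad\text{as }\lambda\to\infty,\text{ uniformly in }n.$$

For fixed $\lambda$, the left side is uniformly approximated by the maximum over a fine finite grid $\mathcal X$ for the rows of $u$. That maximum is within $\beta^{-1}\log|\mathcal X|$ of $\beta^{-1}$ times the free energy of $\beta(\Phi-\lambda\,\mathrm{Def})$. By Theorem 5.2, $\max_{\mathcal A_n}\Phi$ converges almost surely to a constant.

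Almost surely, the sets $\mathcal A_n$ eventually lie in one compact set. Take $\Phi$ to be minus the distance to $\mu$, for each $\mu$ in a countable dense subset of that set. The 1-Lipschitz functions $\mathrm{dist}(\cdot,\mathcal A_n)$ then converge uniformly on it to a deterministic limit. This is equivalent to Hausdorff convergence to a deterministic compact set. ∎

### D.3 Proof of Corollary 5.4

For smooth $\Phi$, (E2) bounds the third derivative of the log partition function in any one entry by $Cn^{-3/2}$. Replacing the entries one at a time, as in [9], changes its mean by $O(\sqrt n)$.

Changing one bounded entry changes the log partition function by $O(n^{-1/2})$. The bounded differences inequality therefore gives exponential concentration of the free energy. The bound $\|W\|\le3$ still holds almost surely for large $n$.

So Theorem 5.2 holds with the same limit for smooth $\Phi$, and then for continuous $\Phi$. The argument of D.2 applies unchanged, with the additional matrices kept Gaussian.

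Finally, action convergence means that for every $k$, the set of empirical laws of $(x,Wx)$ over $x\in[-1,1]^{n\times k}$ converges in the Hausdorff distance induced by the Lévy–Prokhorov metric. This follows from Theorem 5.1, applied to the program that multiplies each free input by $W$. ∎
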